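\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\arraystretch}{1.3}

\title{A short proof of the order $n^{-1}$ chi-square approximation\\ for Pearson's statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaunt, Pickett and Reinert bounded the error in the chi-square approximation of Pearson's statistic, for smooth test functions, by an explicit multiple of $n^{-1}$. We give a short, self-contained proof of their theorem. It rests on one exact identity for the multinomial distribution and on Taylor's formula in one variable, and involves no normal approximation. The resulting bound needs three derivatives of the test function instead of five, has smaller constants, and is of order $(n\min_j p_j)^{-1}$ uniformly in the number of cells.
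\end{abstract}

\section{Introduction}

Pearson's goodness-of-fit test \cite{pearson} compares the counts $U_1,\ldots,U_m$ obtained by sorting $n$ independent trials into $m$ cells with their expectations under given cell probabilities $p_1,\ldots,p_m$. In practice the statistic
\begin{equation}\label{W}
W=\sum_{j=1}^m\frac{(U_j-np_j)^2}{np_j}
\end{equation}
is treated as a chi-square variable with $d=m-1$ degrees of freedom, and one would like to know the error that this causes at a given sample size. The central limit theorem suggests the order $n^{-1/2}$. Gaunt, Pickett and Reinert \cite{gpr} proved an explicit bound of order $n^{-1}$ for smooth test functions.

Their tool, and ours, is Stein's method \cite{stein}. Write $\chi^2_{(d)}h$ for the mean of a function $h$ under the $\chi^2_{(d)}$ distribution. The chi-square Stein equation \cite{dz,luk}, in first order form, is
\begin{equation}\label{stein}
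2xf'(x)+(d-x)f(x)=h(x)-\chi^2_{(d)}h .
\end{equation}
To bound $\E h(W)-\chi^2_{(d)}h$, one bounds the derivatives of the solution $f$ and estimates $\E[2Wf'(W)+(d-W)f(W)]$ in terms of them.

The difficulty is that a Taylor expansion of this expectation contains third moment terms, whose apparent size is $n^{-1/2}$. In \cite{gpr} the expansion is made in $\R^m$. The third moment terms are expectations of odd functions, and they are estimated by a second approximation, based on the multivariate normal Stein equation. This calls for non-uniform bounds on the third partial derivatives of its solutions, binomial moments up to order six, and sums over up to four cell indices.

We remove the third moment terms by algebra. Given the counts, the last trial lies in cell $j$ with probability $U_j/n$. This fact yields two expressions of mean zero, each containing an arbitrary function of $W$, and we add them to the Stein operator before expanding. The third moment terms cancel when the two functions solve equations of the form $y-2y'=g$. Every term that remains is controlled by a single application of H\"older's inequality and the fourth moment of a binomial variable.

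Section 2 contains the bounds on $f$. Section 3 discusses earlier results, and then states and proves the theorem. A moment estimate used along the way is checked in Section 4. No result from the cited papers is assumed in the proofs.

\section{Stein's method for the chi-square distribution}

Let $\R^+=[0,\infty)$ and let $\|\cdot\|$ be the supremum norm on $\R^+$. The class $C_b^k(\R^+)$ consists of the functions whose derivatives of orders $0,\ldots,k$ are bounded and continuous.

The next lemma is a version of \cite[Theorem 2.1]{gpr}. The plan of differentiating the equation and bounding $xf^{(k)}(x)$ comes from that paper; see also \cite{dgv}. Inequality \eqref{luk} is due to Luk \cite{luk}, and we obtain it from the maximum principle.

\begin{lemma}\label{factors}
Let $d\ge1$ and $h\in C_b^3(\R^+)$. Then \eqref{stein} has a solution $f\in C_b^3(\R^+)$ with
\begin{equation}\label{fbound}
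\|f^{(k)}\|\le\frac{2}{d+2k}\big(\|h^{(k-1)}\|+\|h^{(k)}\|\big),\qquad k=1,2,3.
\end{equation}
\end{lemma}

\begin{proof}
Put $\phi_0=h-\chi^2_{(d)}h$. Solving \eqref{stein} with the integrating factor $x^{d/2}\e^{-x/2}$ gives
\[
f(x)=\frac12\int_0^1\phi_0(xt)\,t^{d/2-1}\e^{x(1-t)/2}\dd t
=-\frac1{2x}\int_0^\infty\phi_0(x+t)\Big(1+\frac tx\Big)^{d/2-1}\e^{-t/2}\dd t ,
\]
where the two expressions agree for $x>0$ because $\chi^2_{(d)}\phi_0=0$. Differentiating under the integral sign, we see from the first that $f\in C^3(\R^+)$, and from the second that $f,\ldots,f^{(3)}$ tend to zero at infinity. By \eqref{stein}, $f^{(4)}$ exists on $(0,\infty)$, and for $0\le k\le3$ and $x>0$,
\begin{equation}\label{diff}
2xf^{(k+1)}(x)+(\nu-x)f^{(k)}(x)=\phi_k(x),\qquad \nu=d+2k,
\end{equation}
where $\phi_k=h^{(k)}+kf^{(k-1)}$ for $k\ge1$.

Let $w(x)=x^{\nu/2}\e^{-x/2}$. Both $w$ and $wf^{(k)}$ vanish at $0$ and at $\infty$. Cauchy's mean value theorem and \eqref{diff} therefore give
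\begin{equation}\label{mvt}
f^{(k)}(x)=\frac{(wf^{(k)})'(t)}{w'(t)}=\frac{\phi_k(t)}{\nu-t},
\end{equation}
for some $t\in(0,x)$ if $0<x<\nu$, and for some $t\in(x,\infty)$ if $x>\nu$. Hence $|(\nu-x)f^{(k)}(x)|\le\|\phi_k\|$, and then $|xf^{(k+1)}(x)|\le\|\phi_k\|$ by \eqref{diff}. Adding the first inequality for $k$ to the second for $k-1$, we get
\begin{equation}\label{sum}
(d+2k)\|f^{(k)}\|\le\|\phi_{k-1}\|+\|\phi_k\|,\qquad k=1,2,3.
\end{equation}

Now fix $k\in\{1,2,3\}$. After changing the sign of $h$ if necessary, $f^{(k-1)}$ takes the value $\|f^{(k-1)}\|$ at some $x_0\ge0$. If $x_0>0$, then $f^{(k)}(x_0)=0$ and $f^{(k+1)}(x_0)\le0$, so $\phi_k(x_0)\le0$ by \eqref{diff}. If $x_0=0$, then letting $x\downarrow0$ in \eqref{mvt} gives $\phi_k(0)=\nu f^{(k)}(0)\le0$. In either case,
\begin{equation}\label{luk}
k\|f^{(k-1)}\|=\phi_k(x_0)-h^{(k)}(x_0)\le\|h^{(k)}\|.
\end{equation}
Thus $\|\phi_k\|\le2\|h^{(k)}\|$. This also holds for $k=0$, so \eqref{sum} implies \eqref{fbound}.
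\end{proof}

\section{Application to Pearson's statistic}

In Kolmogorov distance, Yarnold \cite{yarnold} obtained the rate $n^{-(m-1)/m}$ for Pearson's statistic, and G\"otze and Ulyanov \cite{gu} the rate $n^{-1}$ when $m\ge6$, in both cases without explicit constants. For smooth test functions, Theorem 4.2 of \cite{gpr} states that if $m\ge2$, $np_j\ge1$ for all $j$, and $h$ is bounded with five bounded derivatives, then
\begin{align}
|\E h(W)-\chi^2_{(m-1)}h|\le\frac{4}{(m+1)n}\bigg(\sum_{j=1}^m\frac1{\sqrt{p_j}}\bigg)^2
&\big\{19\|h\|+366\|h'\|+2016\|h''\|+5264\|h^{(3)}\|\nonumber\\
&\quad+106965\|h^{(4)}\|+302922\|h^{(5)}\|\big\}.\label{old}
\end{align}

Gaunt and Reinert \cite{gr16} recovered the rate $n^{-1}$, for test functions with six derivatives, from a general theorem on even functions of sums. That proof also applies the multivariate normal Stein equation to the third moment terms. Gaunt \cite{gaunt} extended the result to power divergence statistics, and Gaunt and Sutcliffe \cite{gs} improved it for $m=2$. For Friedman's statistic, where the third moments vanish, Gaunt and Reinert \cite{gr21} proved a bound with three derivatives and optimal dependence on the dimension.

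We prove the following strengthening of \eqref{old}.

\begin{theorem}\label{main}
Let $(U_1,\ldots,U_m)$ be multinomial with $n$ trials and cell probabilities $p_1,\ldots,p_m$, where $m\ge2$ and $np_j\ge1$ for every $j$. Let $W$ be given by \eqref{W}. Then, for all $h\in C_b^3(\R^+)$,
\begin{equation}\label{new}
|\E h(W)-\chi^2_{(m-1)}h|\le\frac{4}{(m+1)n}\bigg(\sum_{j=1}^m\frac1{p_j}\bigg)
\big\{14\|h\|+194\|h'\|+424\|h''\|+244\|h^{(3)}\|\big\}.
\end{equation}
\end{theorem}

Since $\sum_jp_j^{-1}\le(\sum_jp_j^{-1/2})^2$, a comparison of coefficients shows that \eqref{new} implies \eqref{old}. Writing $p_*=\min_jp_j$ and using $\sum_jp_j^{-1}\le m/p_*$, we also obtain a bound in which $m$ does not appear.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main},
\[
|\E h(W)-\chi^2_{(m-1)}h|\le\frac{4}{np_*}\big\{14\|h\|+194\|h'\|+424\|h''\|+244\|h^{(3)}\|\big\}.
\]
\end{corollary}

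\begin{remark}
The corresponding bound in \cite[Corollary 4.1]{gpr} is of order $m/(np_*)$, and the factor $m$ is identified there as a drawback. Corollary \ref{cor} removes it.
\end{remark}

\begin{remark}
Several devices in the proof have precedents. Identity \eqref{key} is a form of size biasing for the multinomial distribution; see \cite{gold} for size biasing in Stein's method. Leaving out one trial is standard, and is also done in \cite{gpr}. The inner product of the sum with a single trial is used in \cite{gr21} to control the dependence on the dimension. Adding terms chosen to cancel one order of an expansion is the idea of the perturbed test function method \cite{psv}. What we add is the pair of corrections in \eqref{total} and \eqref{uv}, which takes the place of the second approximation in \cite{gpr}.
\end{remark}

\noindent\emph{Proof of Theorem \ref{main}.} Let $d=m-1$ and let $f$ be given by Lemma \ref{factors}. We first derive an exact formula for the error, and then expand it.

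\medskip
\noindent\textbf{Proof Part I: An exact identity}
\medskip

Let $e_1,\ldots,e_m$ be the standard basis of $\R^m$, and put
$x_j=n^{-1/2}\big(p_j^{-1/2}e_j-\sum_k\sqrt{p_k}\,e_k\big)$. Then
\begin{equation}\label{gram}
\sum_{j=1}^mp_jx_j=0,\qquad \ip{x_j}{x_k}=\frac{\delta_{jk}}{np_j}-\frac1n .
\end{equation}
Set $X_i=x_j$ if trial $i$ falls in cell $j$, and let $S=X_1+\cdots+X_n=\sum_jU_jx_j$. Then $|S|^2=W$ and $\ip S{x_j}=U_j/(np_j)-1$. Write $X=X_n$, and let $X'$ be a copy of $X$ that is independent of all $n$ trials. Averaging over $X'$ gives
\begin{equation}\label{means}
\E[\ip S{X'}\mid S]=0,\qquad \E[\ip S{X'}^2\mid S]=\frac Wn,\qquad \E|X'|^2=\frac dn .
\end{equation}
The trials are exchangeable, so $\mathbb{P}(X=x_j\mid S)=U_j/n=p_j(1+\ip S{x_j})$. Equivalently, for every function $\Phi$,
\begin{equation}\label{key}
\E\,\Phi(S,X)=\E\big[(1+\ip S{X'})\,\Phi(S,X')\big].
\end{equation}

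Let $T=S-X$, so that $T$, $X$ and $X'$ are independent, and define
\[
R=|T|^2,\quad A=\ip TX,\quad A'=\ip T{X'},\quad B=|X|^2,\quad B'=|X'|^2,\quad C=\ip X{X'}.
\]
In this notation,
\[
W=R+2A+B,\qquad \ip SX=A+B,\qquad \ip S{X'}=A'+C.
\]

Let $u,v\in C_b^2(\R^+)$; they will be chosen in Part II. Apply \eqref{key} with $\Phi(s,x)$ equal in turn to $\ip sxf(|s|^2)$, $\ip sx^2u(|s|^2)$ and $|x|^2v(|s|^2)$. Using \eqref{means} in the first case, we get
\begin{align*}
\E[(A+B)f(W)]&=n^{-1}\E[Wf(W)],\\
\E[(A+B)^2u(W)]&=\E[(1+A'+C)(A'+C)^2u(W)],\\
\E[Bv(W)]&=\E[(1+A'+C)B'v(W)].
\end{align*}
It follows that
\begin{align}
\frac1n\big(\E h(W)-\chi^2_{(d)}h\big)
&=\E\big[(B'-A-B)f(W)\big]+\E\big[2(A'+C)^2f'(W)\big]\nonumber\\
&\quad+\E\big[\{(1+A'+C)(A'+C)^2-(A+B)^2\}\,u(W)\big]\nonumber\\
&\quad+\E\big[\{(1+A'+C)B'-B\}\,v(W)\big].\label{total}
\end{align}
Indeed, by \eqref{means} and the first identity, the first two expectations on the right add up to $n^{-1}\E[2Wf'(W)+(d-W)f(W)]$. The last two are zero.

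\medskip
\noindent\textbf{Proof Part II: Expansion and cancellation}
\medskip

Give $A$ and $A'$ \emph{weight} one, and give $B$, $B'$ and $C$ weight two. The weight of a monomial is the sum of the weights of its factors. Put
\[
\kappa=\frac1{n^2}\sum_{j=1}^m\frac1{p_j}.
\]
All remainders will be bounded by the following lemma, which is proved in Section 4.

\begin{lemma}\label{mono}
Let $M$ be a monomial in $A,A',B,B',C$, with coefficient one, of degree at most four and weight at least four. Then $\E|M|\le4\kappa$.
\end{lemma}

In \eqref{total}, each of the functions $g=f,f',u,v$ is multiplied by a polynomial. Sorted by weight, these polynomials are
\begin{equation}\label{table}
\begin{array}{c|c|c|c|c}
g&\text{weight }1&\text{weight }2&\text{weight }3&\text{weight}\ge4\\ \hline
f&-A&B'-B&&\\
f'&&2A'^2&4A'C&2C^2\\
u&&A'^2-A^2&A'^3+2A'C-2AB&3A'^2C+3A'C^2+C^3+C^2-B^2\\
v&&B'-B&A'B'&B'C
\end{array}
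\end{equation}
For each monomial $M$ in \eqref{table}, we expand $g(W)=g(R+2A+B)$ about $R$, and keep only the terms of $Mg(W)$ that have weight at most three. From now on, a function written without an argument is evaluated at $R$. With $D=2|A|+B$, Taylor's theorem gives the error bounds in the third column below.
\[
\begin{array}{c|l|l|l}
\text{weight of }M&g(W)\text{ is replaced by}&\text{error at most}&\text{cost}\\ \hline
1&g+(2A+B)g'+2A^2g''&(2|A|B+\frac12B^2)\|g''\|&\frac52\|g''\|+\frac92\|g^{(3)}\|\\
&&\quad{}+\frac16D^3\|g^{(3)}\|&\\
2&g+2Ag'&B\|g'\|+\frac12D^2\|g''\|&\|g'\|+\frac92\|g''\|\\
3&g&D\|g'\|&3\|g'\|\\
\ge4&0&\|g\|&\|g\|
\end{array}
\]
The \emph{cost} is the value of the error bound at $|A|=B=1$. When the error bound is multiplied by $|M|$, every monomial that appears has degree at most four and weight at least four. By Lemma \ref{mono}, the replacement therefore changes $\E[Mg(W)]$ by at most $4\kappa$ times the cost. Adding the costs along the four rows of \eqref{table}, each multiplied by the absolute value of its coefficient, we find that the right-hand side of \eqref{total} changes by at most $4\kappa K$, where
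\begin{align}
K&=\big(2\|f'\|+\tfrac{23}2\|f''\|+\tfrac92\|f^{(3)}\|\big)+\big(2\|f'\|+14\|f''\|+9\|f^{(3)}\|\big)\nonumber\\
&\quad+\big(9\|u\|+17\|u'\|+9\|u''\|\big)+\big(\|v\|+5\|v'\|+9\|v''\|\big).\label{K}
\end{align}

To compute the terms that were kept, condition on $T$. The monomials $A$, $AB'$, $AA'^2$ and $A'C$ are linear in $X$, so they have conditional mean zero. In a monomial that involves only $A'$ and $B'$, the primes may be dropped. The four rows thus contribute
\begin{align*}
\E\big[-A\{f+(2A+B)f'+2A^2f''\}+(B'-B)(f+2Af')\big]&=-\E\big[2A^2f'+3ABf'+2A^3f''\big],\\
\E\big[2A'^2(f'+2Af'')+4A'Cf'\big]&=\E\big[2A^2f'\big],\\
\E\big[(A'^2-A^2)(u+2Au')+(A'^3+2A'C-2AB)u\big]&=\E\big[A^3(u-2u')-2ABu\big],\\
\E\big[(B'-B)(v+2Av')+A'B'v\big]&=\E\big[AB(v-2v')\big].
\end{align*}
Their sum is
\[
\E\big[A^3(u-2u'-2f'')+AB(v-2v'-3f'-2u)\big],
\]
which is zero provided that
\begin{equation}\label{uv}
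u-2u'=2f'',\qquad v-2v'=3f'+2u .
\end{equation}

For $g\in C_b^1(\R^+)$, integration by parts shows that $y(x)=\int_0^\infty g(x+2t)\e^{-t}\dd t$ solves $y-2y'=g$. Clearly $\|y\|\le\|g\|$ and $\|y'\|\le\|g'\|$. Since $y''=(y'-g')/2$, we also have $y\in C_b^2(\R^+)$ and $\|y''\|\le\|g'\|$. Solving \eqref{uv} in this way, first for $u$ and then for $v$, gives
\begin{align*}
\|u\|&\le2\|f''\|,&\|u'\|,\ \|u''\|&\le2\|f^{(3)}\|,\\
\|v\|&\le3\|f'\|+4\|f''\|,&\|v'\|,\ \|v''\|&\le3\|f''\|+4\|f^{(3)}\|.
\end{align*}
With this choice, \eqref{total} and \eqref{K} yield
\[
|\E h(W)-\chi^2_{(d)}h|\le4n\kappa K\le4n\kappa\big\{7\|f'\|+90\|f''\|+122\|f^{(3)}\|\big\}.
\]
Inserting \eqref{fbound}, in which $d+2k\ge m+1$, gives \eqref{new}. \hfill$\square$

\section{Further proofs}

\noindent\emph{Proof of Lemma \ref{mono}.} Write $\lambda_j=np_j\ge1$, so that $\kappa=\sum_jp_j\lambda_j^{-2}$. By \eqref{gram}, on the event $X=x_j$ we have
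\[
A=\frac{N_j-\E N_j}{\lambda_j},\qquad B=\frac{1-p_j}{\lambda_j},
\]
where $N_j\sim\mathrm{Bin}(n-1,p_j)$ is the count in cell $j$ after $n-1$ trials, and is independent of $X$. A binomial variable with variance $\sigma^2$ has fourth central moment at most $3\sigma^4+\sigma^2$. For $N_j$ this is at most $4\lambda_j^2$. Averaging over $j$, we obtain
\[
\E A^4\le4\kappa,\qquad \E B^2\le\kappa,\qquad 0\le B\le1,
\]
and the same bounds hold for $A'$ and $B'$. As $C^2\le BB'$, we also have $|C|\le1$ and $\E C^2\le(\E B)^2\le\kappa$. Hence each of $B$, $B'$ and $C$ has $q$-th absolute moment at most $\kappa$, for every $q\ge2$.

Suppose that $M$ has $i$ factors of weight one and $k$ factors of weight two. If $i=4$, then $k=0$, and H\"older's inequality gives $\E|M|\le4\kappa$. Otherwise put $q=4k/(4-i)$. Then $i/4+k/q=1$, and $q\ge2$ because $i+2k\ge4$. H\"older's inequality now gives
\[
\E|M|\le(4\kappa)^{i/4}\kappa^{k/q}\le4\kappa .\tag*{$\square$}
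\]

\begin{thebibliography}{99}

\bibitem{dz} Diaconis, P. and Zabell, S. Closed form summation for classical distributions: variations on a theme of de Moivre. \emph{Statist. Sci.} $\mathbf{6}$ (1991), pp. 284--302.

\bibitem{dgv} D\"obler, C., Gaunt, R. E. and Vollmer, S. J. An iterative technique for bounding derivatives of solutions of Stein equations. \emph{Electron. J. Probab.} $\mathbf{22}$ (2017), no. 96.

\bibitem{gaunt} Gaunt, R. E. Bounds for the chi-square approximation of the power divergence family of statistics. arXiv:2107.00535, 2021.

\bibitem{gpr} Gaunt, R. E., Pickett, A. M. and Reinert, G. Chi-square approximation by Stein's method with application to Pearson's statistic. \emph{Ann. Appl. Probab.} $\mathbf{27}$ (2017), pp. 720--756. Results are numbered as in arXiv:1507.01707.

\bibitem{gr16} Gaunt, R. E. and Reinert, G. The rate of convergence of some asymptotically chi-square distributed statistics by Stein's method. arXiv:1603.01889, 2016.

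\bibitem{gr21} Gaunt, R. E. and Reinert, G. Bounds for the chi-square approximation of Friedman's statistic by Stein's method. arXiv:2111.00949, 2021.

\bibitem{gs} Gaunt, R. E. and Sutcliffe, H. Improved bounds in Stein's method for functions of multivariate normal random vectors. arXiv:2209.09495, 2022.

\bibitem{gold} Goldstein, L. and Rinott, Y. Multivariate normal approximations by Stein's method and size bias couplings. \emph{J. Appl. Probab.} $\mathbf{33}$ (1996), pp. 1--17.

\bibitem{gu} G\"otze, F. and Ulyanov, V. V. Asymptotic distribution of $\chi^2$-type statistics. Preprint, Universit\"at Bielefeld, 2003.

\bibitem{luk} Luk, H. M. \emph{Stein's Method for the Gamma Distribution and Related Statistical Applications.} PhD thesis, University of Southern California, 1994.

\bibitem{psv} Papanicolaou, G. C., Stroock, D. and Varadhan, S. R. S. Martingale approach to some limit theorems. In \emph{Papers from the Duke Turbulence Conference}, Duke Univ. Math. Ser. III, 1977.

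\bibitem{pearson} Pearson, K. On the criterion that a given system of deviations from the probable in the case of a correlated system of variables is such that it can be reasonably supposed to have arisen from random sampling. \emph{Phil. Mag.} $\mathbf{50}$ (1900), pp. 157--175.

\bibitem{stein} Stein, C. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} $\mathbf{2}$ (1972), pp. 583--602.

\bibitem{yarnold} Yarnold, J. K. Asymptotic approximations for the probability that a sum of lattice random vectors lies in a convex set. \emph{Ann. Math. Statist.} $\mathbf{43}$ (1972), pp. 1566--1580.

\end{thebibliography}
\end{document}
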